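# The Modified Likelihood Root as a Location and Scale Adjustment in Proportionally High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Reid showed that in fixed dimension the modified likelihood root $r^\star$ is a linear function of the likelihood root $r$, up to $O_p(n^{-3/2})$. We prove a finite-sample version in any dimension $p$, with a remainder of sharp order. For a random covariate of interest, the remainder vanishes in exponential family and location-scale regression even when $p$ is proportional to $n$. We then find the limiting null distribution of $r^\star$ in logistic regression with normal covariates and $p/n\to\delta>0$. Under the global null its variance is $1+\delta^2/4+o(\delta^2)$, against $1+\delta+O(\delta^2)$ for $r$.

## 1. Introduction

A $p$-value for one regression coefficient is now often computed in a model with hundreds of other coefficients. First-order approximations can then be poor, and the modified likelihood root of Barndorff-Nielsen (1986) is a natural remedy. Its theory, however, was developed for a fixed number of parameters. We ask what the modification does when this number is a fraction of the sample size.

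Let $l(\theta)$ be the log-likelihood of $n$ observations, where $\theta=(\psi,\lambda)\in\mathbb R^p$ and $\psi$ is scalar. Write $\hat\lambda_\psi$ for the constrained maximiser and $l_{\rm p}(\psi)=l(\psi,\hat\lambda_\psi)$. The statistics for testing $\psi=\psi_0$ are
$$
r=\operatorname{sign}(\hat\psi-\psi_0)\big[2\{l_{\rm p}(\hat\psi)-l_{\rm p}(\psi_0)\}\big]^{1/2},\qquad r^\star=r+\frac1r\log\frac qr ,
$$
with $q$ given in §2.

Extending Cakmak et al. (1998) to models with nuisance parameters, Tang and Reid (2025) obtained
$$
r^\star=A+(1+B)r+O_p(n^{-3/2}) \tag{1}
$$
for fixed $p$, with explicit $A$ and $B$, in the linear exponential and location-scale families. We refer throughout to the arXiv version of that paper. For growing $p$ it bounds the leading terms and assumes that the others are smaller. Its conclusions, like those of Tang and Reid (2020), concern $p=o(n^{1/2})$. Related work treats stratified models (Sartori, 2003) and Laplace or saddlepoint approximations with $p=o(n)$ (Tang and Reid, 2021; Katsevich and Katsevich, 2026). For logistic regression with $p/n\to\delta>0$, the limit of $r^2$ was found by Sur, Chen and Candès (2019) and Sur and Candès (2019). We know of no corresponding result for $r^\star$.

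We strengthen (1) in three ways. First, we bound its remainder for every $n$ and $p$. In regular models the bound is $Cpr^2/n^{3/2}$, and this order is attained. Second, we show that the remainder is $O_p(n^{-1/2}\log n)$ with $p$ proportional to $n$, provided the tested covariate has an independent random component and the null fit is regular. No distribution or leverage condition is imposed on the other covariates. Third, we derive the limit law of $r^\star$ in the Sur–Candès model, at every signal strength below the threshold for existence of the maximum likelihood estimate.

The assumptions are in §2 and the expansions in §3. The proportional regime is treated in §4 and the limit law in §5. Two examples are worked out in §6, and §7 contains the remaining proofs.

### 1.1. Notation

Put $j=-l_{\theta\theta}$, $j_{\rm p}=-l_{\rm p}''$, $\theta_\psi=(\psi,\hat\lambda_\psi)$ and $\tilde\theta=\theta_{\psi_0}$. A tilde marks evaluation at $\tilde\theta$. The derivatives of $\theta_\psi$ in $\psi$ are $\theta',\theta'',\theta'''$. The $k$-th derivative of $j$ is a symmetric $(k+2)$-linear form $j_k$, so $j_k[u_1,\dots,u_k]$ is a matrix. Let
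$$
\zeta_k=\frac{d^kl_{\rm p}}{d\psi^k},\qquad \gamma_k=\frac{d^k}{d\psi^k}\log|j_{\lambda\lambda}(\theta_\psi)|,\qquad \kappa_k=\frac{\zeta_k}{j_{\rm p}^{k/2}},\qquad \bar\gamma_k=\frac{\gamma_k}{j_{\rm p}^{k/2}} .
$$
The operator, Frobenius and trace norms are $\sigma_{\max}(\cdot)$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$. The letter $C$ denotes a constant that may change from line to line and does not depend on $n$ or $p$. Expressions at $r=0$ are defined by continuity.

## 2. Background and Assumptions

We use two norms on $\mathbb R^p$, both of which may depend on the data: $\|u\|=(u^\top Ju)^{1/2}$ for a positive definite $J$, and a second norm $|u|_*$. Let $I$ be the closed interval between $\psi_0$ and $\hat\psi$. We suppose that $\theta_\psi$ is continuous on $I$, and that $l$ has five continuous derivatives in a neighbourhood of this curve. For some $K\ge1$, $\nu$ and $\epsilon$, the following hold at each point of the curve.

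**Assumption 1.** $K^{-1}J\preceq j\preceq KJ$.

**Assumption 2.** For $k=1,2,3$ and all $u_1,\dots,u_k$, the matrix $T=J^{-1/2}j_k[u_1,\dots,u_k]J^{-1/2}$ satisfies
$$
\sigma_{\max}(T)\le K\prod_{i=1}^k|u_i|_*,\qquad \|T\|_{\rm tr}\le K\nu\|u_1\|\prod_{i=2}^k|u_i|_* .
$$

**Assumption 3.** $|\theta'|_*\le\epsilon\|\theta'\|$.

The first bound in Assumption 2 is a form of the generalised self-concordance of Bach (2010). Assumption 3 involves only one direction, the tangent to the curve. No orthogonality of parameters is required.

Define
$$
t=(\hat\psi-\psi_0)j_{\rm p}(\hat\psi)^{1/2},\qquad s=\frac{\zeta_1(\psi_0)}{j_{\rm p}(\hat\psi)^{1/2}},\qquad \rho=\left\{\frac{|j_{\lambda\lambda}(\hat\theta)|}{|j_{\lambda\lambda}(\tilde\theta)|}\right\}^{1/2}.
$$
As in Pierce and Peters (1992), we split $r^\star=r+r_{np}+r_{inf}$. For the forms of $q$ below, see Brazzale, Davison and Reid (2007, Ch. 8).

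### 2.1. Linear Exponential Family

If $\theta$ is the canonical parameter of a full exponential family, then $q=t\rho$, and
$$
r_{np}=r^{-1}\log\rho,\qquad r_{inf}=r^{-1}\log(t/r).
$$

### 2.2. Location-Scale Family

Suppose the entries of $(y-X\beta)/\sigma$ are independent with density $e^{-g}$. Let $\psi=\beta_1$, and let $\lambda$ consist of the other coefficients and $\phi=\log\sigma$. Then $q=s/\rho$, and
$$
r_{np}=-r^{-1}\log\rho,\qquad r_{inf}=r^{-1}\log(s/r).
$$
The results of §3 also hold if $\rho$ is computed with $\sigma$ in place of $\phi$.

### 2.3. Choice of Norms

Call a model *regular* if, along the curve, the eigenvalues of $j/n$ lie in $[K^{-1},K]$ and the forms $j_k/n$, $k\le3$, have Euclidean operator norm at most $K$. Assumptions 1–3 then hold with
$$
J=nI,\qquad |u|_*=\|u\|_2,\qquad \epsilon=n^{-1/2},\qquad \nu=pn^{-1/2}. \tag{2}
$$
For fixed $p$ and $K=O_p(1)$, these are the conditions of Tang and Reid (2025), imposed along the curve so as to control Taylor remainders.

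In regression with $p$ of order $n$, these operator norms are typically unbounded, and we use another choice.

**Lemma 2.1.** *Let $l(\theta)=\sum_{i=1}^n l_i\{Q_i(\theta-\tilde\theta)\}$, where each $Q_i$ has at most two rows and $J=\sum Q_i^\top Q_i$ is nonsingular. Suppose the derivatives of $l_i$ of orders three to five have norm at most $K$ on the unit ball. Put*
$$
|u|_*=\max_i\|Q_iu\|_2,\qquad h_i=\operatorname{tr}(Q_iJ^{-1}Q_i^\top),\qquad \nu=\Big(\sum h_i^2\Big)^{1/2}.
$$
*Then Assumption 2 holds wherever $|\theta-\tilde\theta|_*\le1$. Moreover $|u|_*\le\|u\|$ and $\nu\le(2p)^{1/2}$.*

*Proof.* Let $U_i=Q_iJ^{-1/2}$, so that $\sum U_i^\top U_i=I$. Then $T=\sum U_i^\top T_iU_i$, with $\sigma_{\max}(T_i)\le K\prod_m\|Q_iu_m\|_2$. Hence
$$
\sigma_{\max}(T)\le\max_i\sigma_{\max}(T_i),\qquad \|T\|_{\rm tr}\le\sum h_i\sigma_{\max}(T_i).
$$
The Cauchy–Schwarz inequality gives Assumption 2. Finally, $h_i\le2$ and $\sum h_i=p$. ∎

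## 3. Finite-sample expansions of $r_{inf}$ and $r_{np}$

This section is deterministic. All constants, including those in $O(\cdot)$, depend only on $K$. We first bound the coefficients, and then relate $r$, $s$ and $t$.

**Lemma 3.1.** *Under Assumptions 1–3, for $k=1,2,3$ and $\psi\in I$,*
$$
|\kappa_{k+2}(\psi)|\le C\epsilon^k,\qquad |\bar\gamma_k(\psi)|\le C\nu\epsilon^{k-1}.
$$

*Proof.* Rescale $\psi$ so that $j_{\rm p}=1$ at the point considered. Let $\Lambda$ be the space of vectors with zero $\psi$ component. Differentiating $l_\lambda(\theta_\psi)=0$ gives, for $u\in\Lambda$,
$$
\begin{gathered}
j[\theta',u]=0,\qquad j[\theta'',u]=-j_1[\theta',\theta',u],\\
j[\theta''',u]=-j_2[\theta',\theta',\theta',u]-3j_1[\theta',\theta'',u].
\end{gathered} \tag{3}
$$
Since $j_{\rm p}=j[\theta',\theta']$, we have $\|\theta'\|\le C$ and $|\theta'|_*\le C\epsilon$. Both $\theta''$ and $\theta'''$ lie in $\Lambda$, and substituting them for $u$ yields
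$$
\|\theta''\|\le C|\theta'|_*\|\theta'\|\le C\epsilon,\qquad \|\theta'''\|\le C\epsilon^2. \tag{4}
$$
Differentiating $j_{\rm p}$ and using $j[\theta',\theta'']=0$, we find
$$
\begin{aligned}
-\zeta_3&=j_1[\theta',\theta',\theta'],\\
-\zeta_4&=j_2[\theta',\theta',\theta',\theta']+3j_1[\theta',\theta',\theta''],\\
-\zeta_5&=j_3[\theta',\dots,\theta']+7j_2[\theta',\theta',\theta',\theta'']+6j_1[\theta',\theta'',\theta'']+3j_1[\theta',\theta',\theta'''].
\end{aligned}
$$
Each term has at most two arguments other than $\theta'$. Assumption 2 allows its last two arguments to be measured in $\|\cdot\|$, so (4) gives the bounds on $\kappa_k$.

Let the columns of $U$ be a $J$-orthonormal basis of $\Lambda$, and put $S=U^\top j(\theta_\psi)U$. The first three derivatives of $j(\theta_\psi)$ are
$$
j_1[\theta'],\qquad j_2[\theta',\theta']+j_1[\theta''],\qquad j_3[\theta',\theta',\theta']+3j_2[\theta'',\theta']+j_1[\theta'''].
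$$
Each term now has at most one argument other than $\theta'$. Thus $R_k=S^{-1}S^{(k)}$ satisfies $\|R_k\|_{\rm tr}\le C\nu\epsilon^{k-1}$, and $\sigma_{\max}(R_1)\le C\epsilon$. The remaining bounds follow from
$$
\gamma_1=\operatorname{tr}R_1,\qquad \gamma_2=\operatorname{tr}(R_2-R_1^2),\qquad \gamma_3=\operatorname{tr}(R_3-3R_2R_1+2R_1^3). \tag{5}
$$
∎

In the rest of this section, $\kappa_k$ and $\bar\gamma_k$ are evaluated at $\hat\psi$.

**Lemma 3.2.** *Under Assumptions 1–3 there is $c_K>0$, depending only on $K$, such that the following holds if $\epsilon|r|\le c_K$. On $I$ we have $j_{\rm p}(\psi)=j_{\rm p}(\hat\psi)\{1+O(\epsilon|r|)\}$, and*
$$
\begin{aligned}
r^2&=t^2\{1+\kappa_3t/3-\kappa_4t^2/12+O(\epsilon^3|r|^3)\},\\
s&=t\{1+\kappa_3t/2-\kappa_4t^2/6+O(\epsilon^3|r|^3)\},\\
t&=r\{1-\kappa_3r/6+O(\epsilon^2r^2)\}.
\end{aligned}
$$

*Proof.* For $z$ between $0$ and $t$, let $F(z)=l_{\rm p}(\hat\psi)-l_{\rm p}\{\hat\psi-zj_{\rm p}(\hat\psi)^{-1/2}\}$. This function is convex, with $F(t)=r^2/2$ and $F'(t)=s$. Its derivatives of orders one to four at zero are $0,1,\kappa_3,-\kappa_4$.

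By Lemma 3.1, $(F'')^{-1/2}$ has derivative at most $C_0\epsilon$ in absolute value. Hence $4/9\le F''\le4$ when $|z|\le z_0=1/(2C_0\epsilon)$. If $|t|>z_0$, then $|r|\ge2z_0/3$, which is impossible for small $c_K$. So $|t|\le3|r|/2$, $F''=1+O(\epsilon|r|)$ and $|F^{(5)}|\le C\epsilon^3$. Taylor's theorem gives the first two expansions, and inverting the first gives the third. ∎

**Theorem 3.3.** *Let Assumptions 1–3 hold and $\epsilon|r|\le c_K$. Then, for any $n$ and $p$,*
$$
\left|r_{np}\mp\left\{\frac{\bar\gamma_1}2-\left(\frac{\kappa_3\bar\gamma_1}{12}+\frac{\bar\gamma_2}4\right)r\right\}\right|\le C\nu\epsilon^2r^2,
$$
*with the upper sign for the linear exponential family and the lower sign for the location-scale family.*

**Theorem 3.4.** *Under the same conditions, for the linear exponential family*
$$
\left|r_{inf}+\frac{\kappa_3}6-\left(\frac{\kappa_4}{24}+\frac{\kappa_3^2}{18}\right)r\right|\le C\epsilon^3r^2,
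$$
*and for the location-scale family*
$$
\left|r_{inf}-\frac{\kappa_3}3+\left(\frac{\kappa_4}{8}+\frac{11\kappa_3^2}{72}\right)r\right|\le C\epsilon^3r^2 .
$$

*Proof of Theorems 3.3 and 3.4.* **Linear Exponential Family:** Taylor's theorem and Lemmas 3.1 and 3.2 give
$$
\begin{aligned}
\log\rho&=\bar\gamma_1t/2-\bar\gamma_2t^2/4+O(\nu\epsilon^2|r|^3),\\
\log(t/r)&=-\kappa_3t/6+(\kappa_4/24+\kappa_3^2/36)t^2+O(\epsilon^3|r|^3).
\end{aligned}
$$
Substitute $t=r-\kappa_3r^2/6+O(\epsilon^2|r|^3)$ and divide by $r$. By Lemma 3.1, the errors from the substitution are of the orders already displayed.

**Location-Scale Family:** The term $r_{np}$ only changes sign. For $r_{inf}$, add to $\log(t/r)$ the expansion
$$
\log(s/t)=\kappa_3r/2-(\kappa_4/6+5\kappa_3^2/24)r^2+O(\epsilon^3|r|^3),
$$
which follows from Lemma 3.2 in the same way. ∎

Let $A$ be the sum of the constant terms in the expansions of $r_{np}$ and $r_{inf}$, and $B$ the sum of the coefficients of $r$. Inserting (2) gives the following.

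**Corollary 1.** *In a regular model, if $|r|\le c_Kn^{1/2}$, then*
$$
|r^\star-A-(1+B)r|\le Cpr^2n^{-3/2}.
$$
*In particular, if $r=O_p(1+pn^{-1/2})$, the left side tends to zero in probability when $p=o(n^{5/6})$.*

**Remark 1.** For fixed $p$ this recovers Theorems 3.2 and 3.3 of Tang and Reid (2025). Our sign for $\bar\gamma_2$ agrees with equation (18) in their proof, and corrects the statement of their Theorem 3.2. The remainder for $r_{inf}$ does not involve $p$. In §6.2 we show that both remainders, and the exponent $5/6$, are sharp.

## 4. $r^\star$ in High Dimensions

We now verify Assumptions 1–3 when $p$ is proportional to $n$. Write the design as $X=[x,Z]$, where $\psi$ is the coefficient of the column $x$. We consider two models.

* **(E)** $l=\sum\{y_i\eta_i-b(\eta_i)\}$ with $\eta=\psi x+Z\lambda$, and $\psi_0=0$. Put $e_i=y_i-b'(\tilde\eta_i)$ and $w_i=b''(\tilde\eta_i)$.
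* **(LS)** The model of §2.2, with a fixed convex $g$ and any $\psi_0$. Put $a=(y-X\tilde\beta)/\tilde\sigma$, $e_i=g'(a_i)$ and $w_i=g''(a_i)$.

Let $W=\operatorname{diag}(w_i)$.

**Assumption 4.** We have $\limsup p/n<1$ and $x=Z\pi+\xi$ for some vector $\pi$. The entries of $\xi$ are independent and uniformly sub-Gaussian, with mean zero and variance one. The vector $\xi$ is independent of $(Z,y-\psi_0x)$.

**Assumption 5.** For a constant $K$, with probability tending to one, $Z$ has full column rank, $\tilde\theta$ exists, $X^\top WX\succeq K^{-1}X^\top X$, and:

* in (E), $\|e\|_2^2\le Kn$, and $|b^{(k)}|\le K$ within distance one of each $\tilde\eta_i$ for $2\le k\le5$;
* in (LS), $\|a\|_2^2\le Kn$, and $|g^{(k)}|\le K$ on $\mathbb R$ for $2\le k\le5$.

Assumption 4 describes the null hypothesis for a randomised treatment, or for jointly normal covariates. Assumption 5 concerns only the null fit.

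In (LS), Assumption 5 holds for *every* full-rank $Z$ if $g$ has the stated bounded derivatives and $\inf g''>0$. Indeed, $\tilde\theta$ then exists almost surely, and the likelihood equation $\sum a_ig'(a_i)=n$ gives $\|a\|_2^2\le Cn$. For logistic regression with normal covariates we verify the assumption in §5.

Replacing $x$ by $\xi$ changes none of $r$, $r^\star$, $\kappa_k$ and $\bar\gamma_k$. In (LS), the same is true of replacing $y$ by $(y-\psi_0x)/\tilde\sigma$ and testing the value zero. So we take $x=\xi$, $\psi_0=0$ and $\tilde\sigma=1$. The null fit is then measurable with respect to $\mathcal F=\sigma(Z,y)$, which is independent of $x$. Exploiting this independence is the leave-one-predictor-out idea of El Karoui (2018) and Sur, Chen and Candès (2019).

**Theorem 4.1.** *Under Assumptions 4 and 5, $\hat\theta$ exists with probability tending to one, and $r=O_p(1)$. The remainder in Theorem 3.3 is $O_p(p^{1/2}n^{-1}\log n)$, and that in Theorem 3.4 is $O_p\{(n^{-1}\log n)^{3/2}\}$. In particular,*
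$$
r^\star=A+(1+B)r+O_p(n^{-1/2}\log n).
$$

**Theorem 4.2.** *Under the same assumptions, there are an $\mathcal F$-measurable vector $\mu$ and $\mathcal F$-measurable symmetric matrices $M,N$ such that, at $\psi_0$,*
$$
\zeta_1=e^\top x,\qquad j_{\rm p}=x^\top Mx,\qquad \gamma_1=\mu^\top x,\qquad \gamma_2=x^\top Nx .
$$
*With $m=\operatorname{tr}M$, upper signs for (E) and lower signs for (LS),*
$$
r^\star=u_n^\top x+O_p(n^{-1/2}\log n),\qquad u_n=m^{-1/2}\left\{\left(1\pm\frac{\operatorname{tr}N}{4m}\right)e\pm\frac\mu2\right\}.
$$

The main step is to show that conditions at $\tilde\theta$ propagate along the whole curve.

**Lemma 4.3.** *Suppose that $|u|_*\le\|u\|$ for all $u$, and that Assumption 2 holds wherever $|\theta-\tilde\theta|_*\le1$. Suppose also that Assumptions 1 and 3 hold at $\tilde\theta$, and $|\zeta_1(\psi_0)|\le Kj_{\rm p}(\psi_0)^{1/2}$.*

*There is $C=C(K)$ such that, if $\epsilon\le1/C$, the solution curve of $l_\lambda=0$ through $\tilde\theta$ reaches a stationary point of $l$. Up to that point, Assumptions 1–3 hold with $2K$, $\nu$ and $C\epsilon$, and $l$ increases by at most $C$.*

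*Proof.* On the set $\mathcal N=\{|\theta-\tilde\theta|_*\le1/(2K^2)\}$, Assumption 2 with $k=1$ gives Assumption 1 with constant $2K$. Rescale $\psi$ so that $j_{\rm p}(\psi_0)=1$. Since $j_{\rm p}=\min\{j[u,u]:u_\psi=1\}$, both $j_{\rm p}$ and $\|\theta'\|$ stay in an interval $[1/C_1,C_1]$ while the curve is in $\mathcal N$.

The first inequality in (4) gives $|\theta''|_*\le\|\theta''\|\le C|\theta'|_*$. By Gronwall's inequality,
$$
|\theta'|_*\le C\epsilon\exp(C|\psi-\psi_0|).
$$
For small $\epsilon$, the implicit function theorem therefore continues the curve inside $\mathcal N$ over $|\psi-\psi_0|\le C_1K$, with $|\theta'|_*\le C\epsilon$. On that interval $\zeta_1$ decreases at rate at least $1/C_1$, so it has a zero. The increase in $l$ up to this zero is at most $C_1K^2$. ∎

We next check the conditions at $\tilde\theta$. For $\mathcal F$-measurable $T$, the form $x^\top Tx$ has conditional mean $\operatorname{tr}T$ and conditional variance at most $C\|T\|_F^2$. Taking $T$ to be the projection orthogonal to the columns of $Z$ shows that, with probability tending to one,
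$$
\operatorname{dist}(x,\operatorname{col}Z)^2\ge n/C. \tag{6}
$$
In both models $\|e\|_2^2\le Cn$, so $\zeta_1(\psi_0)=e^\top x=O_p(n^{1/2})$.

### 4.1. Linear Exponential Family

Take $Q_i$ to be the $i$-th row of $X$ in Lemma 2.1. Then $J=X^\top X$ and $\tilde\jmath=X^\top WX$. The hypotheses of that lemma, and Assumption 1 at $\tilde\theta$, follow from Assumption 5 and (6).

### 4.2. Location-Scale Family

Let $k_i=1+|a_i|$ and $Q_iu=((Xu_\beta)_i,\ k_iu_\phi)^\top$. Then
$$
l_i(z_1,z_2)=-z_2/k_i-g(\omega_i),\qquad \omega_i=(a_i-z_1)e^{-z_2/k_i}.
$$
On the unit ball, $\omega_i$ has bounded first derivatives, and its derivatives of orders two to five are $O(1/k_i)$. Also $|g'(\omega_i)|\le Ck_i$. By the chain rule, the derivatives of $l_i$ of orders two to five are bounded. So Lemma 2.1 applies, and $\tilde\jmath\preceq CJ$.

The likelihood equations $Z^\top e=0$ and $a^\top e=n$ give
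$$
\tilde\jmath[u,u]=\sum w_i\{(Xu_\beta)_i+a_iu_\phi\}^2+nu_\phi^2+2u_\psi u_\phi\,e^\top x .
$$
As $\sum w_ia_i^2\le Cn$, the first two terms together are at least $C^{-1}\{\sum w_i(Xu_\beta)_i^2+nu_\phi^2\}$. By Assumption 5, this is at least $C^{-1}\|u\|^2$. By (6), $|u_\psi|+|u_\phi|\le Cn^{-1/2}\|u\|$, so the last term is $O_p(n^{-1/2})\|u\|^2$ uniformly in $u$. Thus Assumption 1 holds at $\tilde\theta$ with probability tending to one.

### 4.3. Proofs of the Theorems

*Proof of Theorem 4.1.* Let $Q_{i\lambda}$ consist of the nuisance columns of $Q_i$, and stack these blocks into $Q_\lambda$. Let $\mathsf W$ be block diagonal with blocks $-l_i''(0)$, and put $H=Q_\lambda\tilde\jmath_{\lambda\lambda}^{-1}Q_\lambda^\top$. These matrices are $\mathcal F$-measurable.

Taking $u_\psi=0$ above shows that $\tilde\jmath_{\lambda\lambda}\succeq C^{-1}Q_\lambda^\top Q_\lambda$, and that the derivative bounds hold, on an event in $\mathcal F$ of probability tending to one. We work on this event, where $\sigma_{\max}(H)\le C$.

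By (3), the stacked vector $(Q_i\theta')_i$ at $\psi_0$ equals
$$
Lx=(I-H\mathsf W)\iota x ,
$$
where $\iota$ is the identity in (E) and appends a zero to each entry in (LS). The matrix $L$ is $\mathcal F$-measurable with $\sigma_{\max}(L)\le C$. The sub-Gaussian maximal inequality gives
$$
E(\|Lx\|_\infty^2\mid\mathcal F)\le C\log n. \tag{7}
$$
By (6), $\|\theta'\|^2\ge n/C$ and $j_{\rm p}(\psi_0)\ge n/C$. Hence Assumption 3 holds at $\tilde\theta$ with $\epsilon=O_p(\epsilon_n)$, where $\epsilon_n=(n^{-1}\log n)^{1/2}$. Also $\zeta_1(\psi_0)/j_{\rm p}(\psi_0)^{1/2}=O_p(1)$.

So Lemma 4.3 applies with probability arbitrarily close to one, once its constant $K$ and then $n$ are large. The log-likelihood is concave in $\theta$ for (E), and in $(\beta/\sigma,1/\sigma)$ for (LS). Fixing $\psi$ is a linear constraint in either parametrisation. The nondegenerate stationary points given by the lemma are therefore the unique constrained and unconstrained maximisers. Thus $r=O_p(1)$, and Theorems 3.3 and 3.4 apply with $\nu\le(2p)^{1/2}$. ∎

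*Proof of Theorem 4.2.* We have $M=L^\top\mathsf WL$, which has bounded norm. Hence $j_{\rm p}(\psi_0)=m+O_p(n^{1/2})$, and $m\ge n/C$ with probability tending to one.

For stacked vectors $v_1,\dots,v_k$, let
$$
R[v_1,\dots,v_k]=-\tilde\jmath_{\lambda\lambda}^{-1/2}\Big\{\sum_iQ_{i\lambda}^\top\,l_i^{(k+2)}(0)[v_{1i},\dots,v_{ki}]\,Q_{i\lambda}\Big\}\tilde\jmath_{\lambda\lambda}^{-1/2}.
$$
For arbitrary $x_1,x_2\in\mathbb R^n$, put $v_k=Lx_k$ and $v_{12}=H(l_i'''(0)[v_{1i},v_{2i}])_i$. By (3) and (5), the required $\mu$ and $N$ are given by
$$
\mu^\top x_1=\operatorname{tr}R[v_1],\qquad x_1^\top Nx_2=\operatorname{tr}\big(R[v_1,v_2]+R[v_{12}]-R[v_1]R[v_2]\big). \tag{8}
$$
Since $\|v_{12}\|_2\le C\|v_1\|_2\|v_2\|_\infty$, the estimates in the proof of Lemma 2.1 give
$$
|\mu^\top x_1|\le Cp^{1/2}\|x_1\|_2,\qquad |x_1^\top Nx_2|\le Cp^{1/2}\|x_1\|_2\|Lx_2\|_\infty .
$$
Therefore $\|\mu\|_2\le Cp^{1/2}$. By (7), $\|N\|_F^2=E(\|Nx\|_2^2\mid\mathcal F)\le Cp\log n$. It follows that
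$$
\frac{\mu^\top x}{m^{1/2}}=O_p(1),\qquad \frac{x^\top Nx-\operatorname{tr}N}{m}=O_p(\epsilon_n),\qquad \frac{\operatorname{tr}N}m=O_p\{(\log n)^{1/2}\}.
$$

Lemma 3.2 gives $r=m^{-1/2}e^\top x+O_p(\epsilon_n)$ and $\hat\psi-\psi_0=m^{-1/2}r\{1+O_p(\epsilon_n)\}$. Expanding $\log\rho$ about $\psi_0$, with $\gamma_3$ bounded by Lemma 3.1, we obtain
$$
\frac{\log\rho}r=\frac{\mu^\top x}{2m^{1/2}}+\frac{\operatorname{tr}N}{4m}\,r+O_p(n^{-1/2}\log n).
$$
Finally, $r_{inf}=O_p(\epsilon_n)$ by Theorem 3.4 and Lemma 3.1. ∎

## 5. The limiting distribution of $r^\star$ in logistic regression

Take model (E) with $b(\eta)=\log(1+e^\eta)$. Let the rows of $X$ be independent centred normal vectors with a common nonsingular covariance. The true value of $\psi$ is zero, and the true linear predictor has fixed variance $\omega_0^2\ge0$. After a linear reparametrisation, $X$ has independent standard normal entries and $\|\lambda_0\|_2=\omega_0$.

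Let $p/n\to\delta\in(0,\delta_0)$. Here $\delta_0=\delta_0(\omega_0)\le1/2$ is the threshold of Candès and Sur (2020) for existence of the maximum likelihood estimate.

Let $\eta_0\sim N(0,\omega_0^2)$, let $Y$ be Bernoulli with mean $b'(\eta_0)$ given $\eta_0$, and let $G$ be an independent standard normal variable. Given $(\alpha,\omega,c)$, define $\eta$ by
$$
\eta-c\{Y-b'(\eta)\}=\alpha\eta_0+\omega G. \tag{9}
$$
Put $e=Y-b'(\eta)$, $w=b''(\eta)$, $w'=b'''(\eta)$, $w''=b^{(4)}(\eta)$ and $D=(1+cw)^{-1}$. The equations of Sur and Candès (2019) can be written
$$
E(\eta_0e)=0,\qquad c^2E(e^2)=\delta\omega^2,\qquad E(D)=1-\delta. \tag{10}
$$
We use two known facts for $\delta<\delta_0$.

* The system (10) has a solution with $\omega,c>0$ (Sur, Chen and Candès, 2019; Sur and Candès, 2019, §2.2; Bellec and Koriyama, 2025).
* For a constant $K$, with probability tending to one, $\tilde\lambda$ exists and $\|\tilde\lambda\|_2\le K$ (Sur and Candès, 2019, Theorem 2).

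Let $V=(\eta_0,\eta)^\top$, or $V=\eta$ if $\omega_0=0$. For a square-integrable variable $u$, define
$$
\mathcal H_1u=cDu+DV^\top\{E(wDVV^\top)\}^{-1}E(DVu),\qquad
\mathcal Hu=\mathcal H_1u-\frac{E(e\,\mathcal H_1u)}{E(e\,\mathcal H_1e)}\,\mathcal H_1e. \tag{11}
$$
Set $f=cDw'$, $\chi=E(w^2D^2)/E(wD^2)$, and
$$
\Gamma=\frac{c(1+c\chi)}\delta\,E\{D^2(cDw''-f^2-w'\mathcal Hf)\},
$$
$$
\varphi=(1+\Gamma/4)e+f/2,\qquad z=\varphi-w\mathcal H\varphi .
$$

**Theorem 5.1.** *In this model, $r^\star$ converges in distribution to $N(0,\tau^2)$, where*
$$
\tau^2=\frac c\delta\,E(z^2+\chi z\,\mathcal H\varphi).
$$

The difficulty is that $r^\star$ involves $H=Z(Z^\top WZ)^{-1}Z^\top$, whose weights depend on $Z$ through the fit. We need two lemmas, proved in §7. Write $\eta^0=Z\lambda_0$ and $\tilde\eta=Z\tilde\lambda$.

**Lemma 5.2.** *The empirical distribution of $(\eta^0_i,y_i,\tilde\eta_i)$ converges in probability to the law of $(\eta_0,Y,\eta)$, in quadratic Wasserstein distance.*

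Results of this form are known; see Feng et al. (2022, §4.7) and Asgari, Montanari and Saeed (2025). We include a short proof that also covers $\omega_0=0$.

Let $c_n$ solve $n^{-1}\sum(1+c_nw_i)^{-1}=1-\delta$. Define $D_i$, $\chi_n$ and the $n\times n$ matrix $\bar H$ like $D$, $\chi$ and $\mathcal H$, using $c_n$ and the empirical distribution in Lemma 5.2.

Write $T\approx T'$ if $\max|u^\top(T-T')v|\to0$ in probability for every family of at most $n^2$ pairs of unit vectors $(u,v)$ determined by $(\eta^0,y,\tilde\eta)$.

**Lemma 5.3.** *With $\Sigma=(I-HW)(I-WH)$,*
$$
H\approx\bar H,\qquad \Sigma\approx\bar\Sigma:=(I-\bar HW+\chi_n\bar H)(I-W\bar H).
$$

We also use the following fact. It follows from the singular value bounds of Davidson and Szarek (2001, Theorem II.13) and a union bound over sets of rows.

**(G)** There is $\vartheta>0$ such that, for large $n$ and outside an event of probability $e^{-n/C}$, a standard normal matrix with $n$ rows and at most $n/2$ columns has norm at most $3n^{1/2}$, and has smallest singular value at least $n^{1/2}/10$ after any $\vartheta n$ or fewer rows are deleted.

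*Proof of Theorem 5.1.* With probability tending to one, $\|\tilde\eta\|_2^2\le Cn$. All but $\vartheta n/2$ of the $w_i$ then exceed a positive constant, and (G) gives Assumption 5. By Theorem 4.2 and the normality of $x$, it suffices to show that $\|u_n\|_2^2\to\tau^2$ in probability.

Here $L=I-HW$ and $\Sigma=LL^\top$. Put $\hat f_i=H_{ii}w_i'$. Then $m=\sum w_i\Sigma_{ii}$, and (8) gives $\mu=L^\top\hat f$ and
$$
\operatorname{tr}N=\sum_iH_{ii}w_i''\Sigma_{ii}-\sum_{i,k}H_{ik}^2w_i'w_k'\Sigma_{ik}-\sum_{i,k}\hat f_iH_{ik}w_k'\Sigma_{kk}. \tag{12}
$$
The matrices $H$ and $\Sigma$ have bounded norm. By (11), $\bar H$ and $\bar\Sigma$ differ from $\operatorname{diag}(c_nD_i)$ and $\operatorname{diag}\{(1+c_n\chi_n)D_i^2\}$, respectively, by matrices of bounded rank and norm. Applying Lemma 5.3 to coordinate vectors therefore gives
$$
\sum_i(H_{ii}-c_nD_i)^2+\sum_i\{\Sigma_{ii}-(1+c_n\chi_n)D_i^2\}^2=o_p(n)
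$$
and
$$
\sum_{i\ne k}H_{ik}^2|\Sigma_{ik}|\le o_p(1)\|H\|_F^2+C\|H\|_F=o_p(n).
$$

In (12) we may thus drop the off-diagonal part of the second sum and substitute for the factors $H_{ii}$ and $\Sigma_{ii}$. Lemma 5.3 then replaces $H$ by $\bar H$ in the last sum. What remains of $n^{-1}\operatorname{tr}N$ is a continuous function of finitely many empirical averages of functions with at most quadratic growth.

By Lemma 5.2 and (10), $c_n\to c$ and
$$
m/n\to(1+c\chi)E(wD^2)=E(wD)=\delta/c,\qquad \operatorname{tr}N/m\to\Gamma .
$$
Since $He=0$, we have $L^\top e=e$. Hence $\|u_n\|_2^2=m^{-1}\hat\varphi^\top\Sigma\hat\varphi$, where $\hat\varphi=\{1+\operatorname{tr}N/(4m)\}e+\hat f/2$. The same substitutions and Lemma 5.3 show that this tends to $\tau^2$. ∎

**Remark 2.** The proof also shows that $r$ has limiting variance $cE(e^2)/\delta=\omega^2/c$. This is the constant in Theorem 4 of Sur and Candès (2019).

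## 6. Examples

### 6.1. Logistic Regression under the Global Null

**Corollary 2.** *If $\omega_0=0$, then as $\delta\to0$ the limiting variances of $r$ and $r^\star$ are*
$$
\omega^2/c=1+\delta+\delta^2+O(\delta^{5/2}),\qquad \tau^2=1+\delta^2/4+O(\delta^{5/2}).
$$

Thus $r^\star$ removes the variance inflation to first order in $p/n$. Nevertheless, its limit is not standard normal for any sufficiently small $\delta>0$.

*Proof.* Multiplying $\eta$, $e$, $w'$ and $G$ by $1-2Y$ reduces the calculation to $Y=0$. Then $\eta+cb'(\eta)=\omega G$ and $e=-b'(\eta)$. By (13) below, $E\{\eta b'(\eta)\}=0$.

We first find the orders of $c$ and $\omega$. Convexity gives $E(\eta_+)\le Eb(\eta)\le\log2$. By (10), $\omega E(G_+)\le\log2+\delta^{1/2}\omega$. So $\omega$ and $E(\eta^2)$ are bounded for small $\delta$, and $E(e^2)$ is bounded below. Then $c=O(\delta^{1/2})$ by (10), so $\delta/c=E(wD)$ is bounded above and below. Hence $c$ and $\omega^2$ are both of order $\delta$.

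Put $h=c/4$, and let $\doteq$ denote equality up to $O(h^{5/2})$. We have
$$
\omega^2=4h\{1+O(h^{1/2})\},\qquad \eta=\omega G-2h+O(h|\eta|).
$$
These give $E\eta^3\doteq-24h^2$ and $E\eta^4\doteq48h^2$. Insert $b'(\eta)=1/2+\eta/4-\eta^3/48+O(|\eta|^5)$ in the identities $E\eta=-4hEb'(\eta)$ and $E\{\eta b'(\eta)\}=0$. The result is $E\eta\doteq-2h+2h^2$ and $E\eta^2\doteq4h$.

Since $4w=1-\eta^2/4+\eta^4/24+O(\eta^6)$ and $e^2=b'(\eta)-w$,
$$
4E(e^2)\doteq1-h+2h^2,\qquad \delta/h=4E(wD)\doteq1-2h+5h^2 .
$$
Therefore $\omega^2/c\doteq1+h-h^2$ and $h\doteq\delta+2\delta^2$, which proves the first claim.

By (11), $\mathcal H$ is self-adjoint on $L^2$ and has bounded norm as $\delta\to0$. It satisfies $\mathcal He=0$ and $\mathcal H(w\eta)=\eta$. As $w'=-\eta/8+O(|\eta|^3)$, we have, in $L^2$,
$$
f\doteq-2hw\eta,\qquad \mathcal Hf\doteq-2h\eta,\qquad z\doteq(1+\Gamma/4)e .
$$
Using $w''=-(1-\eta^2)/8+O(\eta^4)$, we obtain
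$$
E(cD^3w'')\doteq-h/2+7h^2/2,\qquad E(D^2f^2)\doteq0,\qquad E(D^2w'\mathcal Hf)\doteq h^2 .
$$
Also $1+c\chi=1+h+O(h^2)$, so $\Gamma/4\doteq-h/2+h^2$. Since $E(e\,\mathcal H\varphi)=0$,
$$
\tau^2\doteq(1-h/2+h^2)^2(1+h-h^2)\doteq1+h^2/4 .
$$
∎

### 6.2. Linear Regression with Normal Errors

Let $y\sim N(Z\beta,\sigma^2I)$, where $Z$ has $k=p-1\ge1$ linearly independent columns and $p=o(n)$. This is a linear exponential family with $\psi=\sigma^{-2}$ and $\lambda=\psi\beta$. Take the true value to be $\psi_0=1$. Up to a constant,
$$
l=\frac n2\left(\log\psi-\frac\psi{\hat\psi}\right)-\frac{\|Z(\lambda-\psi\hat\beta)\|_2^2}{2\psi}.
$$
Put $\|u\|^2=nu_\psi^2+\|Z(u_\lambda-u_\psi\hat\beta)\|_2^2$ and $|u|_*=n^{-1/2}\|u\|$. When $\hat\psi\in[1/2,2]$, Assumptions 1–3 hold with an absolute $K$, $\epsilon=n^{-1/2}$ and $\nu=pn^{-1/2}$. So the model is regular after a linear change of coordinates.

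Let $d=\log(\psi_0/\hat\psi)$ and $z=(2/n)^{1/2}r$. Then
$$
z^2/2=e^d-1-d,\qquad \log\rho=kd/2,\qquad t/r=(1-e^d)/z .
$$
Series inversion gives
$$
d=-z-\frac{z^2}6-\frac{z^3}{36}+O(z^4),\qquad \log\frac tr=-\frac z3-\frac{z^2}{36}+\frac{z^3}{1620}+O(z^4).
$$
The remainders in Theorems 3.3 and 3.4 are therefore, up to factors $1+O(z)$,
$$
-\frac k{72}\Big(\frac2n\Big)^{3/2}r^2\qquad\text{and}\qquad\frac1{1620}\Big(\frac2n\Big)^{3/2}r^2 .
$$
Both bounds are attained in order.

Moreover, $ne^d$ is chi-squared on $n-k$ degrees of freedom. If $p/n^{1/2}\to\infty$, then $r=\{1+o_p(1)\}p/(2n)^{1/2}$. The error in (1) is then of exact order $p^3n^{-5/2}$, so the exponent $5/6$ in Corollary 1 cannot be increased.

## 7. Additional Proof Details

### 7.1. Proof of Lemma 5.2

Gaussian integration by parts, (9) and (10) give
$$
E(Ge)=-\omega E(wD)=-\{\delta E(e^2)\}^{1/2},\qquad E(\eta e)=0. \tag{13}
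$$
Let $\langle u,v\rangle=u^\top v/n$, with norm $\|\cdot\|_n$. Condition on $(\eta^0,y)$ and write $Z\lambda=a\eta^0+Z_0v$, where $Z_0$ is standard normal.

The function $\mathcal L(z)=n^{-1}\sum\{b(z_i)-y_iz_i\}$ is convex and 1-Lipschitz in $\|\cdot\|_n$. So the null fit, with $z=\tilde\eta$, minimises
$$
\mathcal L(z)+\max_{\|u\|_2\le1}n^{-1/2}u^\top(Z_0v+a\eta^0-z)
$$
over $(a,v,z)$. With probability tending to one it lies in $S_0=\{|a|,\|v\|_2,\|z\|_n\le K\}$, for a large constant $K$.

Let $\Phi(S)$ be the minimum over a compact $S\subset S_0$. Define $\Psi(S)$ in the same way, with $u^\top Z_0v$ replaced by $\|v\|_2g^\top u+\|u\|_2h^\top v$, for independent standard normal vectors $g$ and $h$. The Gaussian min-max theorem states that
$$
P\{\Phi(S)<t\}\le2P\{\Psi(S)\le t\},
$$
and that $P\{\Phi(S)>t\}\le2P\{\Psi(S)\ge t\}$ if $S$ is convex (Thrampoulidis, Oymak and Hassibi, 2015; Miolane and Montanari, 2021).

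Optimise over $u$ and the direction of $v$. Up to a uniform $o_p(1)$, the objective for $\Psi$ becomes
$$
\mathcal L(z)+(\|\xi\|_n-\delta^{1/2}\|v\|_2)_+,\qquad \xi=z-a\eta^0-\|v\|_2\,g. \tag{14}
$$
Define $z_i^\circ$ by (9) with inputs $(\eta_i^0,y_i,g_i)$, and put $e^\circ=y-b'(z^\circ)$. Then $\mathcal L(z^\circ)$ converges to a constant $\mathcal L_\infty$. By (10), the choice $(a,\|v\|_2,z)=(\alpha,\omega,z^\circ)$ gives $\Psi(S_0)\le\mathcal L_\infty+o_p(1)$.

Conversely, multiply the penalty in (14) by $\|e^\circ\|_n\le1$, and use (10) and (13). Uniformly on $S_0$, (14) is at least $\mathcal L_\infty+R_1+R_2+o_p(1)$, where
$$
R_1=\mathcal L(z)-\mathcal L(z^\circ)+\langle e^\circ,z-z^\circ\rangle\ge0,\qquad R_2=\|e^\circ\|_n\|\xi\|_n-\langle e^\circ,\xi\rangle\ge0 .
$$
If $R_1\to0$, strict convexity of $b$ forces $z-z^\circ\to0$ in empirical measure. If $R_2\to0$, then $z$ is within $o(1)$ in $\|\cdot\|_n$ of a bounded linear combination of $\eta^0$, $g$ and $e^\circ$. Its squared entries are then uniformly integrable. Together these imply $\|z-z^\circ\|_n\to0$.

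Let $S_\varepsilon$ be the part of $S_0$ where the empirical law of $(\eta_i^0,y_i,z_i)$ is at distance at least $\varepsilon$ from the claimed limit. It follows that, for some $\varepsilon'>0$, $\Psi(S_\varepsilon)>\mathcal L_\infty+\varepsilon'$ with probability tending to one. Hence $\Phi(S_\varepsilon)>\Phi(S_0)$ with probability tending to one, and the null fit lies outside $S_\varepsilon$. ∎

### 7.2. Decoupling the Design from the Fit

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(\lambda_0,\tilde\lambda)$. With $Z'$ an independent copy of $Z$, put
$$
Z^\dagger=Z\Pi+(I-ee^\top/\|e\|_2^2)\,Z'(I-\Pi).
$$
This design has the same $\eta^0$, $\tilde\eta$ and null estimate as $Z$, but its other directions are resampled. Events below are understood to include the existence of $\tilde\lambda$.

**Lemma 7.1.** *For every Borel set $\mathcal A$ of triples $(Z,y,\lambda)$ with $\lambda\notin\operatorname{span}(\lambda_0)$,*
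$$
P\{(Z,y,\tilde\lambda)\in\mathcal A\}\le p\,P\{(Z^\dagger,y,\tilde\lambda)\in\mathcal A\}^{1/2}.
$$

The determinant in the proof is the one that appears in Kac–Rice calculations (Maillard, Ben Arous and Biroli, 2020; Asgari, Montanari and Saeed, 2025). We obtain it by perturbing the likelihood equation, as in Barber and Janson (2022).

*Proof.* Let $\xi$ be an independent standard normal vector and $s>0$. Let $\lambda_s$ solve $Z^\top\{y-b'(Z\lambda)\}=s\xi$, when a solution exists. The left side is a diffeomorphism in $\lambda$ onto an open set. So $(Z,y,\lambda_s)$ has sub-probability density proportional to
$$
\exp(-\|Z\|_F^2/2)\;P(y\mid Z\lambda_0)\;\exp\{-\|Z^\top e\|_2^2/(2s^2)\}\;|Z^\top WZ| ,
$$
with $e$ and $W$ evaluated at $\lambda_s$.

Condition on $y$, $\lambda_s$ and $Z\Pi_s$, where $\Pi_s$ projects onto $\operatorname{span}(\lambda_0,\lambda_s)$. This fixes $e$ and $W$. In an orthonormal basis adapted to $\Pi_s$, there remain $k\le p-2$ columns of $Z$. Their law is that of $(I+s^{-2}ee^\top)^{-1/2}Z_0$, with $Z_0$ standard normal, reweighted by $\Delta/E\Delta$. By the Schur complement formula, $\Delta=|Z_0^\top TZ_0|$ for a fixed $T\succeq0$.

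Diagonalise $T$ and apply the Cauchy–Binet formula. This writes $\Delta$ as a nonnegative combination of squared $k\times k$ standard normal determinants. Each has the law of a product of independent $\chi^2_1,\dots,\chi^2_k$ variables, with mean $k!$ and second moment $k!(k+2)!/2$. Minkowski's inequality gives
$$
E\Delta^2\le\tfrac12(k+1)(k+2)(E\Delta)^2\le p^2(E\Delta)^2 .
$$
Let $F\ge0$ be continuous with compact support in $\{\lambda\notin\operatorname{span}(\lambda_0)\}$. By the Cauchy–Schwarz inequality,
$$
EF(Z,y,\lambda_s)\le p\,\{EF(Z_s^\dagger,y,\lambda_s)^2\}^{1/2},
$$
where $Z_s^\dagger=Z\Pi_s+(I+s^{-2}ee^\top)^{-1/2}Z'(I-\Pi_s)$.

Let $s\to0$. If $\tilde\lambda$ exists outside $\operatorname{span}(\lambda_0)$, then $\lambda_s\to\tilde\lambda$ and $Z_s^\dagger\to Z^\dagger$. Otherwise both integrands eventually vanish, because any limit point of $\lambda_s$ solves the likelihood equation. Dominated convergence gives the inequality at $s=0$. It extends to indicators by approximation in $L^2$ of the sum of the two laws. ∎

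### 7.3. Proof of Lemma 5.3

Let the columns of $U$ be an orthonormal basis of $\operatorname{span}(\eta^0,\tilde\eta)$. We work on the event that $\tilde\eta\notin\operatorname{span}(\eta^0)$, $\|\tilde\eta\|_2^2\le Cn$ and $U^\top WU\succeq C^{-1}I$. By Lemma 5.2, its probability tends to one. On it, all but $\vartheta n/2$ weights exceed a positive constant, and $c_n$ is bounded above and below.

Steps 1 and 2 apply equally to any weights between $w_i/2$ and $2w_i$ that are determined by $(\eta^0,y,\tilde\eta)$. Write $D=\operatorname{diag}(D_i)$.

**Step 1: an independent design.** This step is an elementary case of the anisotropic laws for sample covariance matrices (Knowles and Yin, 2017).

Let $Z_0$ be an independent standard normal matrix with rows $g_i^\top$ and $k=p-\operatorname{rank}U$ columns. Put
$$
S=Z_0^\top WZ_0,\qquad S_i=S-w_ig_ig_i^\top,\qquad H_0=Z_0S^{-1}Z_0^\top .
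$$
By (G), $S$ and all $S_i$ have eigenvalues at least $n/C$, outside an exponentially small event. The Sherman–Morrison formula gives
$$
(H_0)_{ii'}=\frac{g_i^\top S_i^{-1}g_{i'}}{1+w_ig_i^\top S_i^{-1}g_i},\qquad |\operatorname{tr}S_i^{-1}-\operatorname{tr}S^{-1}|\le C/n .
$$
Apply Gaussian tail bounds to $g_i$, given the other rows, and put $\hat c=\operatorname{tr}S^{-1}$. With probability $1-O(n^{-10})$, uniformly in $i\ne i'$,
$$
(H_0)_{ii}=\frac{\hat c}{1+\hat cw_i}+O(n^{-1/3}),\qquad |(H_0)_{ii'}|\le n^{-1/3}.
$$
The identity $\sum w_i(H_0)_{ii}=k$ then gives $\hat c-c_n=o(1)$.

The law of $Z_0$ is unchanged if its rows are multiplied by independent random signs. For fixed unit vectors $u$ and $v$, this makes the off-diagonal part of $u^\top H_0v$ a quadratic form in the signs, with variance at most $2n^{-2/3}$. By hypercontractivity, its absolute moment of any fixed order $q$ is $O(n^{-q/3})$. Hence, for each $\varepsilon>0$, uniformly in $u$ and $v$,
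$$
P\{|u^\top(H_0-c_nD)v|>\varepsilon\}=O(n^{-10}). \tag{15}
$$

**Step 2: the actual design.** Given $(Z,y)$, the column space of $Z^\dagger$ is uniformly distributed among the $(p-1)$-dimensional spaces that contain $\operatorname{col}U$ and are orthogonal to $e$. The same is true of $(\operatorname{col}U+\operatorname{col}Z_0)\cap e^\perp$. Indeed, both laws are invariant under the orthogonal maps fixing $U$ and $e$, and these maps act transitively on such spaces.

The matrix $W^{1/2}HW^{1/2}$ is the orthogonal projection onto $W^{1/2}\operatorname{col}Z$. So the matrix $H$ computed from $Z^\dagger$ has the conditional law of
$$
H_1-\frac{H_1ee^\top H_1}{e^\top H_1e},
$$
where
$$
H_1=H_0+(I-H_0W)U\{U^\top(W-WH_0W)U\}^{-1}U^\top(I-WH_0).
$$
Replacing $H_0$ by $c_nD$ turns these into the empirical versions $\bar H$ and $\bar H_1$ of (11). The quantities inverted are bounded below, since $U^\top WDU\succeq C^{-1}I$ and $\bar H_1\succeq c_nD$.

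Each bilinear form in the displayed matrix involves only boundedly many bilinear forms in $H_0$. So (15) holds with $H-\bar H$ in place of $H_0-c_nD$, for the design $Z^\dagger$. By Lemma 7.1, the corresponding probability for $Z$ is $O(n^{-4})$. A union bound over $n^2$ pairs proves $H\approx\bar H$.

**Step 3: the matrix $\Sigma$.** Let $T=W^2-\chi_nW$, so that $|T_{ii}|\le w_i/4$. For $|t|\le1$, define $H(t)$, $\bar H(t)$ and $c_n(t)$ using the weights $W+tT$. The definition of $\chi_n$ gives $\sum T_{ii}D_i^2=0$. Implicit differentiation then shows that $c_n(t)=c_n+O(t^2)$.

By the Woodbury identity,
$$
\bar H(t)=O_e\big[O_e^\top\{W+tT+c_n(t)^{-1}(I-UU^\top)\}O_e\big]^{-1}O_e^\top ,
$$
where the columns of $O_e$ are an orthonormal basis of $e^\perp$. Both $H(t)$ and $\bar H(t)$ have bounded norm with probability tending to one. Hence, in operator norm,
$$
H(t)=H-tHTH+O(t^2),\qquad \bar H(t)=\bar H-t\bar HT\bar H+O(t^2).
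$$
Step 2 gives $H(t)\approx\bar H(t)$ for each fixed $t$. Letting $n\to\infty$ and then $t\to0$ proves $HTH\approx\bar HT\bar H$. Finally, $HWH=H$, so
$$
\Sigma=I-HW-WH+HTH+\chi_nH\approx I-\bar HW-W\bar H+\bar HT\bar H+\chi_n\bar H=\bar\Sigma .
$$
∎
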